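# A Nearly Optimal Finite-Particle Rate for Stein Variational Gradient Descent in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein variational gradient descent (SVGD) approximates a density $\pi\propto e^{-V}$ on $\mathbb R^d$ by $N$ interacting particles. In experiments these particles are far more accurate than independent samples, but the best known bound on their kernel Stein discrepancy (KSD) has the Monte Carlo order $N^{-1/2}$. We prove the rate $N^{-1}$, up to logarithmic factors. The results cover the Gaussian kernel and every dissipative potential with bounded Hessian, convex or not. Every linearly stable stationary configuration has KSD $O((\log N)^{2d+1}/N)$, and for almost every initialization SVGD has no other possible limit. If Gaussian noise of size $N^{-\beta}$ is added at each step, for any fixed $\beta\ge10$, the same bound holds with high probability in root mean square over the first $N^2$ iterates. This second result does not assume that the iterates converge, and it allows any initial configuration in a ball of radius of order $\log N$. On the line, separated initial points can replace the noise. The exponent is optimal for our class of kernels: for the hyperbolic-secant kernel, every set of $N$ points has KSD at least $N^{-1-o(1)}$.

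## 1. Introduction

Many inference problems call for a small set of points representing a density $\pi\propto e^{-V}$ when only $\nabla V$ can be evaluated. SVGD [1] produces such a set by repeating the update

$$
X_i\leftarrow X_i+h\,v_X(X_i),\qquad
v_X(x)=-\frac1N\sum_{j=1}^N\bigl[K(x-X_j)\nabla V(X_j)+\nabla K(x-X_j)\bigr],
\tag{1.1}
$$

where $K$ is a positive-definite kernel, most often Gaussian. The first term draws the particles toward regions of high density, and the second keeps them apart. Accuracy is commonly measured by the kernel Stein discrepancy [2, 3, 4, 5], which is of order $N^{-1/2}$ for independent samples from $\pi$. The repulsion is meant to improve on independent sampling. This paper proves that it does.

One motivation is a question of Xu, Korba, and Slepčev [6]: how well do the stationary states of such particle systems approximate the target? They proved bounds that beat independent sampling for optimally placed points. For the points that SVGD actually finds, they observed fast rates numerically, close to $N^{-1}$ for a Gaussian kernel and a low-dimensional Gaussian target. To our knowledge, no rate faster than $N^{-1/2}$ has been proved for SVGD in that setting.

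Another motivation is integration with equal weights. Kernel thinning and its Stein variant reach the order $N^{-1}$, up to logarithms, by selecting points from a much larger sample [7, 8]. Chen et al. [9] show that stationary points of the maximum mean discrepancy (MMD) integrate a fixed function with error $o(\mathrm{MMD})$, provided the MMD tends to zero. Neither line of work bounds the error of (1.1).

The convergence theory of SVGD began with the infinite-particle limit, where the relative entropy decreases at the rate $\mathrm{KSD}^2$ [10, 11]. Liu and Wang [12] identified the functions that stationary configurations integrate exactly. Shi and Mackey [13] obtained the finite-particle rate $(\log\log N)^{-1/2}$. The closest result to ours is due to Banerjee, Balasubramanian, and Ghosal [14]. By differentiating the relative entropy of the joint law of all particles, they bound the expected squared KSD, averaged over $[0,T]$, by $O(1/T+1/N)$. They also give a discrete-time counterpart. Priser, Bianchi, and Salim [15] study the long-time behavior of SVGD with added Langevin noise.

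The obstacle to a faster rate is that the field depends on the particles it moves. Apart from a telescoping term, $\mathrm{KSD}^2$ is the average rate at which $v_X$ expands volume at the particles. A field chosen in advance cannot keep expanding volume at randomly placed points of a bounded set, but a field computed from those points can. The entropy method pays for this dependence with a constant per unit of time, however slowly the particles move. We show that it suffices to pay a polylogarithmic amount per unit of path length. Since the speed of the path is the KSD itself, the estimate $N\,\mathrm{KSD}^2\lesssim1$ becomes

$$
N\,\mathrm{KSD}^2\lesssim \operatorname{polylog}(N)\,\mathrm{KSD}.
$$

The principle that feedback can offset only as much expansion as it has information comes from data-rate theorems in control [16] and from fluctuation relations with feedback [17]. Our argument for stationary configurations is a variant of Bode's sensitivity integral [18].

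We assume that $V$ is dissipative with bounded Hessian and that $K$ is positive, analytic, and exponentially decaying; the precise conditions are in Section 3.1. Our contributions are the following.

- **A finite-time rate close to $1/N$.** With polynomially small noise, the mean squared KSD over $N^2$ iterations is $O((\log N)^{4d+2}/N^2)$ with high probability (Theorem 3.6 and Corollary 3.7). The bound depends on the noise level only through its logarithm.
- **Accuracy of the stationary states of unmodified SVGD.** Every stable stationary configuration has KSD $O((\log N)^{2d+1}/N)$ (Theorem 3.9). For almost every initialization, any limit of the iteration is stable (Corollary 3.10).
- **Optimality and integration error.** For the hyperbolic-secant kernel, no point set improves on these bounds by a power of $N$ (Proposition 4.1). For a Gaussian kernel and a standard Gaussian target, the rate also holds in MMD (Proposition 4.2).

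Section 2 defines the discrepancy, the iteration, and its linearization. Section 3 proves the upper bounds. Section 4 treats lower bounds and the MMD, and Section 5 lists what remains open. Appendix A collects approximation estimates for holomorphic functions, and Appendix B bounds a Gaussian integral with varying covariance.

## 2. Stein variational gradient descent

### 2.1. Problem

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x-y)$. We write $\|\cdot\|_{\mathcal H}$ for the norms of both $\mathcal H$ and $\mathcal H^d$. The Stein operator $\mathcal Sf=\operatorname{div}f-\nabla V\cdot f$ maps vector fields in $\mathcal H^d$ to functions with $\pi$-mean zero. The discrepancy of a configuration $X=(X_1,\dots,X_N)$ is

$$
\mathrm{KSD}(X)=\sup_{\|f\|_{\mathcal H}\le1}\ \frac1N\sum_{i=1}^N\mathcal Sf(X_i).
\tag{2.1}
$$

We ask how small SVGD makes this quantity as $N$ grows, with $d$, $V$, and $K$ fixed.

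### 2.2. Preliminaries

Let $B_R$ be the closed ball of radius $R$ about the origin, and put $\|u\|_N^2=N^{-1}\sum_i|u_i|^2$ for $u\in(\mathbb R^d)^N$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_1\ge s_2\ge\cdots$ are the singular values. The density of $N(0,\Sigma)$ is $\varphi(\cdot\,;\Sigma)$. Positive constants $c,C$ depend only on $d,V,K$ and may change between lines.

Under Assumption 3.1 below, the reproducing property gives three facts.

- **The field represents the discrepancy.** For every $f\in\mathcal H^d$,
$$
\langle v_X,f\rangle_{\mathcal H}=\frac1N\sum_i\mathcal Sf(X_i),\qquad\text{so}\qquad \mathrm{KSD}(X)=\|v_X\|_{\mathcal H}.
\tag{2.2}
$$
- **Divergence identity.** Taking $f=v_X$ yields
$$
\mathrm{KSD}(X)^2=\frac1N\sum_i\bigl[\operatorname{div}v_X(X_i)-\nabla V(X_i)\cdot v_X(X_i)\bigr].
\tag{2.3}
$$
- **Linearization.** The map $F(X)=(v_X(X_i))_{i\le N}$ is $C^1$, and
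$$
DF(X)=\mathsf A+\mathsf B,\qquad(\mathsf Au)_i=Dv_X(X_i)u_i,\qquad(\mathsf Bu)_i=g_u(X_i),
\tag{2.4}
$$
where $g_u\in\mathcal H^d$ represents the functional $f\mapsto N^{-1}\sum_ju_j\cdot\nabla(\mathcal Sf)(X_j)$.

The splitting (2.4) into a pointwise term and an interaction operator is the analogue of the one used for potential–interaction energies in [19, 20]. As in [20], we estimate both parts in the empirical $L^2$ norm, so that the constants do not depend on $N$.

A configuration is *stationary* if $F(X)=0$. A stationary configuration is *stable* if $DF(X)$ has no eigenvalue with positive real part. Zero and purely imaginary eigenvalues are allowed.

### 2.3. The iteration

Fix $X^0$, a step size $h>0$, and a noise level $\sigma\ge0$. For $t\ge1$, set

$$
X_i^t=X_i^{t-1}+h\,v_{X^{t-1}}(X_i^{t-1})+\sigma Z_i^t,
\tag{2.5}
$$

where the $Z_i^t$ are independent standard Gaussian vectors. The original algorithm is the case $\sigma=0$. By (2.3), evaluating the KSD costs $O(N^2)$ operations, as does one step. The algorithm can therefore return its best iterate.

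**Remark 2.1** (Degenerate configurations). If $\sigma=0$ and all particles start at the same point, they never separate, and the KSD does not improve with $N$. If that point minimizes $V$, the configuration is stationary. Thus a bound for all initial configurations needs some perturbation, and a bound for stationary configurations needs a hypothesis such as stability.

## 3. Finite-particle rates

We first bound the squared KSD by the volume expansion of one step and show that the particles stay in a ball of logarithmic radius. Next we limit the expansion that any adaptively chosen sequence of analytic maps can produce. These estimates give the finite-time rate. A trace inequality then handles stationary configurations, and an ordering argument removes the noise in dimension one.

### 3.1. Assumptions and preparatory estimates

**Assumption 3.1** (Smooth potential and analytic kernel). The potential satisfies $V\in C^2(\mathbb R^d)$ and $\|\nabla^2V\|\le L$. The kernel is $K(z)=\int e^{\mathrm i\omega\cdot z}\,d\nu(\omega)$, where $\nu$ is a symmetric probability measure and $\int e^{6r|\omega|}\,d\nu<\infty$ for some $r\in(0,1]$.

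**Assumption 3.2** (Confinement). There are positive constants $m,b,c_K,C_K$ such that

$$
x\cdot\nabla V(x)\ge m|x|^2-b,\qquad 0<K(z)\le C_Ke^{-c_K|z|},\qquad|\nabla K(z)|\le C_K(1+|z|)K(z).
$$

The Gaussian kernel $e^{-|z|^2/(2\ell^2)}$ and the hyperbolic-secant kernel $\prod_j\operatorname{sech}z_j$ satisfy both assumptions. Inverse multiquadric kernels satisfy the first.

Let $\Omega_a=\{z\in\mathbb C^d:|\operatorname{Im}z|<a\}$. Every $f\in\mathcal H$ can be written as $\int e^{\mathrm i\omega\cdot x}\psi(\omega)\,d\nu(\omega)$ with $\|\psi\|_{L^2(\nu)}=\|f\|_{\mathcal H}$. By the Cauchy–Schwarz inequality, $f$ extends holomorphically to $\Omega_{3r}$, where it is bounded by $C\|f\|_{\mathcal H}$. Cauchy's estimates provide $\kappa\ge1$ such that

$$
|f|,\ \|Df\|_F,\ \|D^2f\|\le\kappa\|f\|_{\mathcal H}\quad\text{on }\Omega_{2r},\qquad f\in\mathcal H^d.
\tag{3.1}
$$

For $R\ge1$ it follows that $|\mathcal Sf|+|\nabla\mathcal Sf|\le CR\|f\|_{\mathcal H}$ on $B_R$. Hence

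$$
\|v_X\|_{\mathcal H}\le CR,\qquad\|g_u\|_{\mathcal H}\le CR\|u\|_N\qquad\text{for }X\in B_R^N.
\tag{3.2}
$$

All step sizes below satisfy $0<h\le c_*/R$, where $c_*$ is a sufficiently small constant. The next lemma is the standard descent computation [10, 11], applied to an empirical measure.

**Lemma 3.3** (Expansion in one step). *Under Assumption 3.1, let $R\ge1$, $X\in B_R^N$, $h\le c_*/R$, and $T=\mathrm{Id}+hv_X$. Then*

$$
\frac h2\,\mathrm{KSD}(X)^2\le\frac1N\sum_i\bigl[\log\det DT(X_i)+V(X_i)-V(T(X_i))\bigr].
\tag{3.3}
$$

*Proof.* Write $v=v_X$. By (3.1) and (3.2), $h\|Dv\|\le1/2$. For a real matrix $E$ with $\|E\|\le1/2$, the logarithmic series gives $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$. Moreover,

$$
V(x)-V(T(x))\ge-h\nabla V(x)\cdot v(x)-\tfrac12Lh^2|v(x)|^2.
$$

By (2.3) and (3.1), the right side of (3.3) is at least $h\bigl(1-h\kappa^2(1+L/2)\bigr)\|v\|_{\mathcal H}^2$. This proves the claim for small $c_*$. ∎

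**Lemma 3.4** (Logarithmic confinement). *Under Assumptions 3.1 and 3.2, there is a constant $C_*\ge2$ such that $R_N=C_*\log(2N)$ has the following properties.*

*(a) Every stationary configuration lies in $B_{R_N}^N$.*

*(b) If $R\ge R_N$, $X\in B_R^N$, and $h\le c_*/R$, then $|X_i+hv_X(X_i)|\le R-h/N$ for all $i$.*

*Proof.* Let $R\ge R_N$ and $X\in B_R^N$, and consider a particle $x=X_i$ with $|x|\ge R-1$. Put $z_j=x-X_j$ and $w=N^{-1}\sum_jK(z_j)$. Since $0<K\le K(0)=1$, we have $1/N\le w\le1$. With $C_1=L+C_K$, the assumptions give $|v_X(x)|\le CRw$ and

$$
x\cdot v_X(x)\le\bigl(-m(R-1)^2+b+C_KR\bigr)w+\frac{C_1R}N\sum_j|z_j|K(z_j).
$$

For large $C_*$, the first term is at most $-\frac34mR^2w$. Indices with $|z_j|\le mR/(4C_1)$ contribute at most $\frac14mR^2w$ to the second term. The other indices contribute at most $CR^2e^{-cR}$, which is below $mR^2/(4N)$ for large $C_*$. Therefore

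$$
x\cdot v_X(x)\le-\tfrac14mR^2w<0.
\tag{3.4}
$$

If $\max_i|X_i|>R_N$, apply (3.4) with $R=\max_i|X_i|$ to see that $X$ is not stationary. This proves (a).

For (b), (3.4) gives

$$
|x+hv_X(x)|^2\le R^2\bigl(1-\tfrac12mhw+Ch^2w^2\bigr)\le R^2\Bigl(1-\frac{mh}{4N}\Bigr).
$$

This implies the claim once $R\ge8/m$, which we ensure by enlarging $C_*$. A particle with $|x|<R-1$ moves by at most $1/2$, so it also satisfies the claim. ∎

### 3.2. Volume growth under feedback

The next proposition does not involve $V$ or the formula for $v_X$. It allows the maps to depend on the past in an arbitrary way. Put $\gamma=r/(8\kappa)$ and $\Lambda=\log(1/\sigma)$.

**Proposition 3.5** (Expansion per unit of path length). *Under Assumption 3.1, let $R\ge1$, $n\ge1$, and $0<\sigma\le c_0(NnR)^{-3}$, where $c_0$ is a small constant. Let $\mathcal F_t$ be generated by $Z^1,\dots,Z^t$, and let $f_t\in\mathcal H^d$ be $\mathcal F_{t-1}$-measurable with $\|f_t\|_{\mathcal H}\le\gamma$. Starting from a fixed $X^0$, define*

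$$
T_t=\mathrm{Id}+f_t,\qquad X_i^t=T_t(X_i^{t-1})+\sigma Z_i^t.
$$

*With probability at least $1-\sigma$, the following two statements hold. First, $|Z_i^t|\le\Lambda$ for all $i\le N$ and $t\le n$. Second, if $X^1,\dots,X^n\in B_R^N$, then*

$$
\sum_{t=1}^n\sum_{i=1}^N\log\det DT_t(X_i^{t-1})\le CN\Lambda+CR^d\Lambda^{d+1}\Bigl(1+\sum_{t=1}^n\|f_t\|_{\mathcal H}\Bigr).
\tag{3.5}
$$

*Proof.* We cut the trajectory into blocks of path length about $\gamma$. However many steps a block contains, its effect is described by two analytic objects: the composed map and the covariance of the accumulated noise. Both can be rounded to a short list. For each entry of the list, a change of variables bounds the expected Jacobian. Summing over the list costs a fixed factor per block.

Set $\theta=Nn^2\Lambda^3\sigma$. Then $\theta\le c_0^{2/3}\sigma^{1/3}\Lambda^3\le Cc_0^{2/3}$, so the choice of $c_0$ makes both $\theta$ and $\sigma$ as small as needed. Since $\mathbb P(|Z_i^t|>\Lambda)\le Ce^{-\Lambda^2/4}$, the first statement fails with probability at most $\sigma/2$.

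*Step 1: a finite list of blocks.* Call a sequence $f_1,\dots,f_p\in\mathcal H^d$ *short* if $1\le p\le n$ and $\sum_t\|f_t\|_{\mathcal H}\le2\gamma$. For such a sequence, put $\Phi_0=\mathrm{Id}$ and

$$
\Phi_t=T_t\circ\cdots\circ T_1,\qquad A_t=(D\Phi_t)^{-1},\qquad\Phi=\Phi_p,\qquad\Gamma=\sum_{t=1}^{p-1}A_tA_t^\top.
$$

By (3.1), a point of $\Omega_r$ moves by at most $r/4$ in total and stays in $\Omega_{2r}$. The chain rule gives $\|D\Phi_t-I\|\le e^{1/4}-1<1/3$ on $\Omega_r$. Consequently, $\Phi-\mathrm{Id}$, $D\Phi$, and $\Gamma$ are holomorphic on $\Omega_r$ and bounded by $3n$. On $\mathbb R^d$, the matrix $\Gamma$ is positive semidefinite, and $\Phi$ is a diffeomorphism with a $3/2$-Lipschitz inverse.

Lemma A.1(b) provides a list $\mathcal N$ of pairs $(\tilde\Phi,\tilde\Gamma)$, each arising from a short sequence, with $\log|\mathcal N|\le CR^d\Lambda^{d+1}$. For every short sequence, some entry satisfies

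$$
|\Phi-\tilde\Phi|+\|D\Phi-D\tilde\Phi\|+\|\Gamma-\tilde\Gamma\|\le\sigma^2\quad\text{on }B_R.
\tag{3.6}
$$

We call the first such entry the *label* of the sequence.

For $\alpha=(\tilde\Phi,\tilde\Gamma)\in\mathcal N$ and $x,y\in(\mathbb R^d)^N$, define

$$
\Sigma_\alpha=I+D\tilde\Phi\,(\tilde\Gamma+\sigma^2I)\,D\tilde\Phi^\top,\qquad
q_\alpha(x,y)=\prod_{i=1}^N\det D\tilde\Phi(x_i)\;\varphi\bigl(y_i-\tilde\Phi(x_i);\sigma^2\Sigma_\alpha(x_i)\bigr).
$$

On $\mathbb R^d$ we have $I\preceq\Sigma_\alpha\preceq CnI$, and Cauchy's estimates show that $\Sigma_\alpha\circ\tilde\Phi^{-1}$ is $Cn$-Lipschitz. The substitution $u_i=\tilde\Phi(x_i)$ and Lemma B.1 give

$$
\int q_\alpha(x,y)\,dx\le(1+Cn^2\Lambda\sigma)^N\le2
$$

for every $y$. Thus, for measurable $g\ge0$,

$$
\mathsf Pg(x):=4\sum_{\alpha\in\mathcal N}\int q_\alpha(x,y)g(y)\,dy\qquad\text{satisfies}\qquad\int\mathsf Pg\le8|\mathcal N|\int g.
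\tag{3.7}
$$

*Step 2: linearization within a block.* Put $\tau_0=1$. Given $\tau_j$, let $\tau_{j+1}$ be the first $t\in(\tau_j,n]$ with $\sum_{u=\tau_j+1}^t\|f_u\|_{\mathcal H}\ge\gamma$, and let $\tau_{j+1}=n$ if there is none. The number of blocks $J=\min\{j:\tau_j=n\}$ satisfies

$$
J<n,\qquad J\le1+\gamma^{-1}\sum_t\|f_t\|_{\mathcal H}.
$$

Condition on $\mathcal F_{\tau_j}$, and suppose that $\tau_j<n$ and $x:=X^{\tau_j}\in B_R^N$. Shift time so that the next block consists of the steps $1,\dots,p$. Its fields form a short sequence, and $\{p=t\}\in\mathcal F_{t-1}$. Let $W=\sum_{t\le p}\sum_i\log\det DT_t(X_i^{t-1})$. In this step and the next we prove that

$$
\mathbb E\bigl[\mathbf 1\{|Z_i^t|\le\Lambda\text{ for all }i\text{ and }t\le p\}\;e^W g(X^p)\bigr]\le\mathsf Pg(x).
\tag{3.8}
$$

Suppose that $|Z_i^t|\le\Lambda$ for all $i$ and all $t<p$. Fix $i$ and put $e_t=X_i^t-\Phi_t(x_i)$. Then $|e_t|\le(1+\kappa\|f_t\|_{\mathcal H})|e_{t-1}|+\sigma\Lambda$, so $|e_t|\le2n\Lambda\sigma$ for $t<p$. Taylor's formula gives

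$$
e_t=DT_t(\Phi_{t-1}(x_i))\,e_{t-1}+\sigma Z_i^t+\zeta_t,\qquad|\zeta_t|\le\kappa\|f_t\|_{\mathcal H}|e_{t-1}|^2.
$$

Let $Y_i=T_p(X_i^{p-1})$ be the position just before the last noise is added. Unrolling the recursion yields

$$
\bigl|Y_i-\Phi(x_i)-\sigma D\Phi(x_i)M_i\bigr|\le C(n\Lambda\sigma)^2,\qquad M_i=\sum_{t=1}^{p-1}A_t(x_i)Z_i^t.
\tag{3.9}
$$

The function $\log\det DT_t$ is $C\|f_t\|_{\mathcal H}$-Lipschitz. If the block has label $(\tilde\Phi,\tilde\Gamma)$, the chain rule and (3.6) therefore give

$$
W\le\sum_i\log\det D\Phi(x_i)+CNn\Lambda\sigma\le\sum_i\log\det D\tilde\Phi(x_i)+C\theta.
\tag{3.10}
$$

*Step 3: comparison with a Gaussian vector.* The vector $M$ need not be Gaussian, because its coefficients depend on earlier noise. We complete it so that its conditional covariance becomes deterministic, a device familiar from martingale central limit theorems [21].

Fix $\alpha=(\tilde\Phi,\tilde\Gamma)\in\mathcal N$ and put $G_i=\tilde\Gamma(x_i)+\sigma^2I$. Let $\chi_t$ be the indicator of the event that $t<p$ and $\sum_{u=1}^t(A_uA_u^\top)(x_i)\preceq G_i$ for all $i$. It is $\mathcal F_{t-1}$-measurable and nonincreasing in $t$. Hence $G_i':=\sum_t\chi_t(A_tA_t^\top)(x_i)\preceq G_i$. With auxiliary independent standard Gaussian vectors $Z_i'$, set

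$$
M_i'=\sum_t\chi_tA_t(x_i)Z_i^t+(G_i-G_i')^{1/2}Z_i'.
$$

For $\xi\in(\mathbb R^d)^N$, integrating out $Z'$ gives

$$
\mathbb E\,e^{\mathrm i\xi\cdot M'}=e^{-\frac12\sum_i\xi_i^\top G_i\xi_i}\;\mathbb E\prod_t\exp\Bigl(\chi_t\sum_i\bigl[\mathrm i\,\xi_i^\top A_t(x_i)Z_i^t+\tfrac12|A_t(x_i)^\top\xi_i|^2\bigr]\Bigr).
$$

Each factor in the product is bounded and has conditional mean one given $\mathcal F_{t-1}$. The last expectation is therefore one, and the $M_i'$ are independent with laws $N(0,G_i)$.

Let $E_\alpha$ be the event that the block has label $\alpha$ and that $|Z_i^t|\le\Lambda$ for all $i$ and $t<p$. Let $E'=\{\max_i|Z_i'|\le\Lambda\}$, so that $\mathbb P(E')\ge1/2$. On $E_\alpha$, (3.6) shows that $\chi_t=1$ for all $t<p$ and that $\|G_i-G_i'\|\le2\sigma^2$. Define

$$
Y_i'=\tilde\Phi(x_i)+\sigma D\tilde\Phi(x_i)M_i'.
$$

By (3.6) and (3.9), $|Y_i-Y_i'|\le C(n\Lambda\sigma)^2$ on $E_\alpha\cap E'$. On this event, expanding the squares in the Gaussian exponents gives

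$$
\varphi(y-Y;\sigma^2I)\le e^{C\theta}\varphi(y-Y';\sigma^2I)\qquad\text{whenever }\max_i|y_i-Y_i|\le\sigma\Lambda.
\tag{3.11}
$$

Since $p-1$ is a stopping time, $Z^p$ is standard Gaussian and independent of $\mathcal F_{p-1}$. The event $E_\alpha$ and the variables $W$ and $Y$ are $\mathcal F_{p-1}$-measurable. We integrate out $Z^p$, insert the independent factor $\mathbf 1_{E'}/\mathbb P(E')$, apply (3.10) and (3.11), and then drop all indicators. The contribution of $E_\alpha$ to the left side of (3.8) is thus at most

$$
2e^{C\theta}\prod_i\det D\tilde\Phi(x_i)\;\mathbb E\int\varphi(y-Y';\sigma^2I)g(y)\,dy=2e^{C\theta}\int q_\alpha(x,y)g(y)\,dy.
$$

Because $e^{C\theta}\le2$, summing over $\alpha$ proves (3.8).

*Step 4: concatenation.* Return to the original time index. Let $\mathcal G_j$ be the event that $J\ge j$ and that $X^t\in B_R^N$ and $\max_i|Z_i^t|\le\Lambda$ for $1\le t\le\tau_j$. Let $W_j$ be the part of the left side of (3.5) with $2\le t\le\tau_j$. By (3.8),

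$$
\mathbb E\bigl[\mathbf 1_{\mathcal G_{j+1}}e^{W_{j+1}}g(X^{\tau_{j+1}})\bigr]\le\mathbb E\bigl[\mathbf 1_{\mathcal G_j}e^{W_j}\,\mathsf Pg(X^{\tau_j})\bigr].
$$

The density of $X^1$ is at most $(2\pi\sigma^2)^{-Nd/2}$. Iterating the last inequality and using (3.7) and $R\le1/\sigma$, we obtain

$$
\mathbb E\bigl[\mathbf 1_{\mathcal G_j}e^{W_j}\bigr]\le\mathbb E\bigl[\mathsf P^j\mathbf 1_{B_R^N}(X^1)\bigr]\le e^{2dN\Lambda}(8|\mathcal N|)^j.
$$

Apply Markov's inequality for each $j<n$. Outside an event of probability $n\sigma^2\le\sigma/2$,

$$
W_j\le2dN\Lambda+2\Lambda+j\log(8|\mathcal N|)\qquad\text{whenever }\mathcal G_j\text{ occurs}.
$$

Take $j=J$. The omitted step $t=1$ contributes at most $dN$, so the bounds on $J$ and $|\mathcal N|$ give (3.5). ∎

### 3.3. Iteration complexity

**Theorem 3.6** (Finite-time bound). *Under Assumption 3.1, let $R\ge1$, $X^0\in B_R^N$, $h\le c_*/R$, and $0<\sigma\le(h/(Nn))^3$. With probability at least $1-\sigma$, either a particle of (2.5) leaves $B_R$ during the first $n$ steps, or*

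$$
\frac1n\sum_{t=0}^{n-1}\mathrm{KSD}(X^t)^2\le C\left(\frac{R^2+\log(1/\sigma)}{hn}+\frac{R^{2d}\log^{2d+2}(1/\sigma)}{N^2}\right).
\tag{3.12}
$$

*If Assumption 3.2 also holds and $R\ge R_N$, then (3.12) holds with probability at least $1-\sigma$.*

*Proof.* Apply Proposition 3.5 with $f_t=hv_{X^{t-1}}$ as long as $X^0,\dots,X^{t-1}\in B_R^N$, and with $f_t=0$ afterward. Its hypotheses follow from (3.2) for small $c_*$. This process agrees with (2.5) up to and including the first exit from $B_R^N$.

Work on the event given by the proposition, and suppose that no exit occurs. Put $\varepsilon_t=\mathrm{KSD}(X^t)$ and $H=R^d\Lambda^{d+1}$. When (3.3) is summed over the steps, the potential terms telescope, with an error of at most $CnR\sigma\Lambda\le CR$ caused by the noise. The oscillation of $V$ on $B_R$ is at most $CR^2$. Hence

$$
\frac h2\sum_{t<n}\varepsilon_t^2\le CR^2+\frac1N\sum_{t=1}^n\sum_i\log\det DT_t(X_i^{t-1}).
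\tag{3.13}
$$

By (3.5), the right side is at most

$$
C(R^2+\Lambda)+\frac{CH}N\Bigl(1+h\sum_{t<n}\varepsilon_t\Bigr).
$$

The inequality $CH\varepsilon_t/N\le\varepsilon_t^2/4+C^2H^2/N^2$ now gives

$$
\frac1n\sum_{t<n}\varepsilon_t^2\le C\left(\frac{R^2+\Lambda}{hn}+\frac H{Nhn}+\frac{H^2}{N^2}\right).
$$

If $hn\ge1$, the middle term is at most $H^2/N^2+1/(hn)$, which proves (3.12). If $hn<1$, then (3.12) follows directly from (3.2).

Finally, the noise moves each particle by at most $\sigma\Lambda\le\sigma^{1/3}\le h/N$. Under Assumption 3.2, Lemma 3.4(b) and induction exclude an exit. ∎

**Corollary 3.7** (Rate in the number of particles). *Under Assumptions 3.1 and 3.2, fix $\beta\ge10$. Take $h=c_*/R_N$, $\sigma=N^{-\beta}$, and any $X^0\in B_{R_N}^N$. For all large $N$, with probability at least $1-N^{-\beta}$,*

$$
\min_{t<N^2}\mathrm{KSD}(X^t)\le\Bigl(\frac1{N^2}\sum_{t<N^2}\mathrm{KSD}(X^t)^2\Bigr)^{1/2}\le C\beta^{d+1}\,\frac{(\log N)^{2d+1}}N.
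$$

*Proof.* For large $N$ we have $N^{-\beta}\le(h/N^3)^3$. Apply Theorem 3.6 with $n=N^2$ and $R=R_N$. ∎

### 3.4. Accuracy of stationary configurations

We now consider SVGD without noise. At a stationary configuration, (2.3) says that the pointwise part $\mathsf A$ of the linearization has trace $N\,\mathrm{KSD}^2$. For stability, the interaction $\mathsf B$ must cancel this expansion. The following lemma limits its ability to do so.

**Lemma 3.8** (Trace inequality). *Let $\mathsf A,\mathsf B$ be real square matrices with $\|\mathsf A\|\le a$, where $a>0$. If $\mathsf A+\mathsf B$ has no eigenvalue with positive real part, then*

$$
\operatorname{tr}\mathsf A\le4a\sum_j\log\Bigl(1+\frac{s_j(\mathsf B)}a\Bigr).
$$

*Proof.* By scaling, assume $a=1/2$. Define

$$
\psi(w)=\frac{\det(I-w(\mathsf A+\mathsf B))}{\det(I-w\mathsf A)}=\det\bigl(I-w\mathsf B(I-w\mathsf A)^{-1}\bigr).
$$

For $|w|=1$ we have $\|(I-w\mathsf A)^{-1}\|\le2$. Weyl's inequality $|\det(I+E)|\le\prod_j(1+s_j(E))$ then gives

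$$
\log|\psi(w)|\le S:=\sum_j\log(1+2s_j(\mathsf B)).
$$

For $\lambda\in\mathbb C$, the logarithmic series shows that

$$
\frac1\pi\int_0^{2\pi}(1+\cos\phi)\log|1-\lambda e^{\mathrm i\phi}|\,d\phi=
\begin{cases}-\operatorname{Re}\lambda,&|\lambda|\le1,\\[2pt] 2\log|\lambda|-\operatorname{Re}(1/\lambda),&|\lambda|>1.\end{cases}
$$

This quantity is nonnegative for every eigenvalue of $\mathsf A+\mathsf B$. Its sum over the eigenvalues of $\mathsf A$ equals $-\operatorname{tr}\mathsf A$. Therefore

$$
\operatorname{tr}\mathsf A\le\frac1\pi\int_0^{2\pi}(1+\cos\phi)\log|\psi(e^{\mathrm i\phi})|\,d\phi\le2S=4aS.\qquad∎
$$

**Theorem 3.9** (Stable configurations). *Under Assumption 3.1, every stable stationary configuration $X\in B_R^N$, with $R\ge1$, satisfies*

$$
\mathrm{KSD}(X)\le C\,\frac{R^d\log^{d+1}(2RN)}N.
$$

*If Assumption 3.2 also holds, every stable stationary configuration satisfies $\mathrm{KSD}(X)\le C\log^{2d+1}(2N)/N$.*

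*Proof.* Put $\varepsilon=\mathrm{KSD}(X)$. We may assume $\varepsilon\ge1/N$. Since $v_X(X_i)=0$ for all $i$, (2.3) gives $\operatorname{tr}\mathsf A=N\varepsilon^2$. By (3.1), $\|\mathsf A\|\le\kappa\varepsilon$. Lemma 3.8 yields

$$
N\varepsilon\le4\kappa\sum_j\log\bigl(1+Ns_j(\mathsf B)\bigr).
\tag{3.14}
$$

Let $q=\lceil\log_2(2RN^2)\rceil$. Define $(\mathsf B_qu)_i=(P_qg_u)(X_i)$, with $P_q$ from Lemma A.1(a). By that lemma, (3.1), and (3.2),

$$
\|\mathsf B\|\le CR,\qquad\operatorname{rank}\mathsf B_q\le CR^dq^d,\qquad\|\mathsf B-\mathsf B_q\|\le CR2^{-q}\le CN^{-2}.
$$

Thus each of the first $\operatorname{rank}\mathsf B_q$ terms in (3.14) is at most $Cq$. There are at most $Nd$ other terms, and each is at most $C/N$. The sum is bounded by $CR^dq^{d+1}$, which proves the first claim. The second follows from Lemma 3.4(a). ∎

**Corollary 3.10** (Limits of the unperturbed iteration). *Under Assumptions 3.1 and 3.2, let $R\ge R_N$, $h\le c_*/R$, and $\sigma=0$. For Lebesgue-almost every $X^0\in B_R^N$, if the iterates converge to a configuration $X$, then $X$ is stable and $\mathrm{KSD}(X)\le C\log^{2d+1}(2N)/N$.*

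*Proof.* We use the following consequence of the center-stable manifold theorem [22]. If a $C^1$ map of an open subset of Euclidean space into itself has an everywhere invertible derivative, then almost no orbit converges to a fixed point at which the derivative has an eigenvalue of modulus greater than one.

By Lemma 3.4(b), $\mathrm{Id}+hF$ maps $B_R^N$ into a compact subset of its interior. By (3.1) and (3.2), $\|hDF\|\le ChR\le1/2$ on $B_R^N$, so the derivative of this map is invertible. Any limit is stationary. If $DF$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$ at the limit, then $|1+h\lambda|>1$. Hence the limit is stable for almost every $X^0$, and Theorem 3.9 applies. ∎

### 3.5. A noise-free variant on the line

**Proposition 3.11.** *Let $d=1$ and let Assumptions 3.1 and 3.2 hold. Take $R\ge R_N$, $h\le c_*/R$, and $\sigma=0$. If the initial points lie in $B_R$ and are separated by at least $\delta\in(0,1]$, then for every $n\ge1$,*

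$$
\frac1n\sum_{t<n}\mathrm{KSD}(X^t)^2\le C\left(\frac{R^2+\log(1/\delta)}{hn}+\frac{R^2}{N^2}\right).
$$

*Proof.* The particles stay in $B_R$ by Lemma 3.4(b). The maps $T_t=\mathrm{Id}+hv_{X^{t-1}}$ are increasing, so we may number the particles in increasing order. Step $t$ multiplies the gap between particles $i$ and $i+1$ by $T_t'(y_i)$ for some $y_i$ in that gap.

Put $\varepsilon_t=\mathrm{KSD}(X^t)$. Both the supremum norm and the Lipschitz constant of $\log T_t'$ are at most $Ch\varepsilon_{t-1}$. The gaps have total length at most $2R$. Thus

$$
\sum_{i\le N}\log T_t'(X_i^{t-1})\le\sum_{i<N}\log\frac{X_{i+1}^t-X_i^t}{X_{i+1}^{t-1}-X_i^{t-1}}+CRh\varepsilon_{t-1}.
$$

After summation over $t$, the right side is at most $N\log(2R/\delta)+CRh\sum_{t<n}\varepsilon_t$. Insert this in (3.13), which also holds for $\sigma=0$, and use $CR\varepsilon_t/N\le\varepsilon_t^2/4+C^2R^2/N^2$. ∎

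## 4. Optimality and equal-weight integration

### 4.1. A lower bound for all point sets

Write $\phi_w(x)=e^{-|x|^2/(2w^2)}$.

**Proposition 4.1.** *Under Assumptions 3.1 and 3.2, let $0<w\le1$ and suppose that $\phi_w,\phi_1\in\mathcal H$. Then every configuration of $N$ points satisfies*

$$
\mathrm{KSD}(X)\ge c_wN^{-1-C_Vw^2},
$$

*where $c_w>0$ is independent of $N$ and $X$, and $C_V$ depends only on $V$.*

*Proof.* Translation preserves the norm of $\mathcal H$. Let $X_1=\rho e$, with $|e|=1$, be a particle of largest norm $\rho$. Put

$$
A=1+|\nabla V(0)|+L,\qquad z=X_1+w^2A(1+\rho)e,\qquad f=e\,\phi_w(\cdot-z).
$$

For $x\in B_\rho$,

$$
\mathcal Sf(x)=\bigl(w^{-2}e\cdot(z-x)-e\cdot\nabla V(x)\bigr)\phi_w(x-z)\ge\phi_w(x-z).
$$

Keeping only the term $i=1$ in (2.2), we get

$$
\|\phi_w\|_{\mathcal H}\,\mathrm{KSD}(X)\ge N^{-1}e^{-w^2A^2(1+\rho)^2/2}.
$$

This proves the claim when $\rho\le C_1\sqrt{\log(2N)}$, for any constant $C_1$ depending only on $V$.

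For larger $\rho$, use $f=-e\,\phi_1(\cdot-X_1)$ and write $u=|x-X_1|$. If $C_1$ is large, then $e\cdot\nabla V(X_1)\ge m\rho/2\ge2$, and

$$
\mathcal Sf(x)\ge\bigl(m\rho/2-(L+1)u\bigr)e^{-u^2/2}.
$$

The right side is at least $2$ at $X_1$. It is negative only for $u>u_0:=m\rho/(2L+2)$. There it is at least $-(L+1)e^{-u_0^2/4}$, which exceeds $-1/N$ for large $C_1$. Hence $\|\phi_1\|_{\mathcal H}\,\mathrm{KSD}(X)\ge1/N$. ∎

A Gaussian $\phi_w$ belongs to $\mathcal H$ when $\int|\hat\phi_w|^2/\hat K<\infty$. For the hyperbolic-secant kernel, $\hat K$ is again a product of hyperbolic secants, so this holds for every $w$. For that kernel and every target in our class, the best possible discrepancy is therefore $N^{-1+o(1)}$, and Corollary 3.7 attains it. For a Gaussian kernel of bandwidth $\ell\le1$, we may take $w=\ell$. No point set can then improve our exponent by more than $C_V\ell^2$.

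### 4.2. Maximum mean discrepancy for a Gaussian target

Let $Q_Xf=N^{-1}\sum_if(X_i)$, write $\pi f=\int f\,d\pi$, and put $\mathrm{MMD}(X)=\sup_{\|f\|_{\mathcal H}\le1}|Q_Xf-\pi f|$.

**Proposition 4.2.** *Let $\pi=N(0,I)$ and let $K$ be a Gaussian kernel. For $R\ge1$ and $X\in B_R^N$,*

$$
\mathrm{MMD}(X)\le C\bigl(R^{d/2}\,\mathrm{KSD}(X)+e^{-cR^2}\bigr).
$$

*Proof.* Put $u(\omega)=e^{|\omega|^2/2}N^{-1}\sum_je^{\mathrm i\omega\cdot X_j}$ and $d\tilde\nu=e^{-|\omega|^2}d\nu$. The spectral representation of $K$ gives

$$
\mathrm{KSD}(X)^2=\int\Bigl|\frac1N\sum_j(\mathrm i\omega-X_j)e^{\mathrm i\omega\cdot X_j}\Bigr|^2d\nu=\int|\nabla u|^2\,d\tilde\nu.
$$

Let $\bar u$ be the average of $u$ with respect to $\tilde\nu$, which is real by symmetry. The measure $\tilde\nu$ is a multiple of a Gaussian measure, so the Gaussian Poincaré inequality yields

$$
\sup_{\|f\|_{\mathcal H}\le1}|Q_Xf-\bar u\,\pi f|^2=\int|u-\bar u|^2\,d\tilde\nu\le C\,\mathrm{KSD}(X)^2.
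\tag{4.1}
$$

Now take $f=(K*\mathbf 1_{B_{2R}})/\int K$. Then $\|f\|_{\mathcal H}^2\le CR^d$ and $0\le f\le1$, and $f\ge1-Ce^{-cR^2}$ on $B_R$. In particular, $|Q_Xf-\pi f|\le Ce^{-cR^2}$. Also $\pi f\ge c$, since $f$ is positive and increases with $R$. Applying (4.1) to this function gives

$$
|1-\bar u|\le C\bigl(R^{d/2}\,\mathrm{KSD}(X)+e^{-cR^2}\bigr).
$$

The claim follows from (4.1) and the triangle inequality. ∎

Taking $R=R_N$, we conclude that every stable stationary configuration has MMD $O((\log N)^{5d/2+1}/N)$. With high probability, the same holds for the best iterate in Corollary 3.7.

## 5. Conclusions and future directions

We have shown that SVGD on $\mathbb R^d$ improves quadratically on Monte Carlo sampling in KSD, up to logarithmic factors, for the Gaussian kernel and a class of targets that includes multimodal ones. The bound holds at every stable stationary configuration of the original algorithm. It holds in polynomially many iterations after a polynomially small perturbation of each step, and without perturbation on the line.

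Three questions are left open. First, for $d\ge2$ and $\sigma=0$, we give no finite-time bound and do not cover trajectories that fail to converge. Second, for inverse multiquadric kernels, Theorems 3.6 and 3.9 give rates in terms of the radius of the configuration, but we have not bounded that radius. Third, our logarithmic exponents grow with $d$, whereas the Monte Carlo bound of [14] depends polynomially on $d$. It would be useful to know how many particles are needed in high dimension before the faster rate appears.

## Appendix A. Approximation of bounded holomorphic functions

The following estimates are of the classical type in [23]. We include a proof to show the dependence on $R$. They extend to vector- and matrix-valued functions entry by entry.

**Lemma A.1.** *Let $R\ge1$.*

*(a) For each integer $q\ge1$, there is a linear map $P_q$ of rank at most $CR^dq^d$ such that every bounded holomorphic $f$ on $\Omega_r$ satisfies*

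$$
\sup_{B_R}|f-P_qf|\le C2^{-q}\sup_{\Omega_r}|f|.
$$

*(b) Let $0<\eta\le M/2$. Every family of holomorphic functions on $\Omega_r$ bounded by $M$ has a subfamily that is $\eta$-dense in the supremum norm on $B_R$ and has at most $\exp\bigl(CR^d\log^{d+1}(M/\eta)\bigr)$ members.*

*Proof.* Put $\varrho=r/(2\sqrt d)$, and cover $B_R$ by at most $CR^d$ disjoint half-open cubes of side $\varrho$. The closed polydisc of radius $\varrho$ about the center $x_0$ of a cube lies in $\Omega_r$. If $|f|\le M$, Cauchy's formula gives

$$
f(x)=\sum_{k\in\mathbb N_0^d}a_k\Bigl(\frac{x-x_0}\varrho\Bigr)^k,\qquad|a_k|\le M.
$$

On the cube, the $k$th monomial is bounded by $2^{-|k|}$. Define $P_qf$ on that cube by keeping the $q^d$ terms with all $k_j<q$. The remainder is at most $d\,2^{d-q}M$, which proves (a).

For (b), choose $q\le C\log(M/\eta)$ so that the remainder is at most $\eta/4$. Classify the functions by rounding the real and imaginary parts of all retained coefficients to multiples of $2^{-d-2}\eta$. There are at most $(CM/\eta)^{CR^dq^d}$ classes. Two functions in the same class differ by at most $\eta$ on $B_R$. Select one function from each nonempty class. ∎

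## Appendix B. Gaussian integrals with slowly varying covariance

Step 1 of Proposition 3.5 integrates a Gaussian density over its center, on which the covariance also depends. Recall that $\Lambda=\log(1/\sigma)$.

**Lemma B.1.** *Let $\Sigma$ be a $C_0n$-Lipschitz field of symmetric matrices on $\mathbb R^d$ with $I\preceq\Sigma\preceq C_0nI$. If $\sigma$ and $n^2\Lambda\sigma$ are sufficiently small in terms of $C_0$ and $d$, then for every $y$,*

$$
\int\varphi\bigl(y-u;\sigma^2\Sigma(u)\bigr)\,du\le1+Cn^2\Lambda\sigma,
$$

*where $C$ depends only on $C_0$ and $d$.*

*Proof.* The integral equals $\int\varphi(z;\Sigma(y-\sigma z))\,dz$. Put $\delta=C_0n^2\Lambda\sigma\le1/2$. For $|z|\le n\Lambda$, the Lipschitz bound and $\Sigma(y)\succeq I$ give

$$
(1-\delta)\Sigma(y)\preceq\Sigma(y-\sigma z)\preceq(1+\delta)\Sigma(y).
$$

On this region the integrand is at most $\bigl(\frac{1+\delta}{1-\delta}\bigr)^{d/2}\varphi(z;(1+\delta)\Sigma(y))$, so the region contributes at most $1+C\delta$. For $|z|>n\Lambda$, the integrand is at most $e^{-|z|^2/(2C_0n)}$. That region contributes at most $Cn^{d/2}e^{-n\Lambda^2/(4C_0)}$, which is below $\sigma$ when $\sigma$ is small. ∎
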